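# LIMITS OF SURFACE ALIGNMENT BY MOMENTS

Claude

*Autonomous unpublished manuscript*

James (2007) used a few "moments" to align curves when no good target function is available, and suggested extending the idea to multidimensional data. We determine how accurate such an extension can be in the worst case. Two Hölder surfaces of smoothness $\beta$ on $\mathbb R^d$, one a warp of the other, are observed with Gaussian noise. Each fitted warp may depend on the data for its own surface and on the exact values of $K$ moments of both surfaces, where a moment is any fixed continuous functional. For $d\ge2$ the minimax alignment error has order $(K+1)^{-\beta/d}$, whatever the number of observations. The lower bound holds even if the true warp is known to be either the identity or a rotation through $2\pi/q$, for a fixed prime $q$. It holds in the uniform norm when arbitrary homeomorphisms may be fitted, and in every $L^p$ norm when the warps have bounded distortion. Ordinary cross-product moments attain the rate without using the observations. For curves under increasing warps, by contrast, uniformly consistent alignment needs no shared moments.

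**1. Introduction.** Before functional observations can be averaged or compared, their features must be brought to common locations. For curves, the order of the time axis is a great help. If two curves each have two peaks, then the earlier peaks belong together. A surface with two hills offers no such guide. We could agree to move the taller hill to the left. But hills of nearly equal height may differ in other respects, and two noisy copies of the surface may then be placed in opposite orientations. To avoid this, the two fits must share some information. This paper asks how much.

The established methods share very different amounts. Landmark registration [Kneip and Gasser (1992)] needs a short list of reference times, whereas continuous monotone registration [Ramsay and Li (1998)] needs an entire target function. James (2007) generalized landmarks to the moments of "feature functions," and combined them with shrinkage toward a common shape. In his consistency theorem the shrinkage is asymptotically negligible and the moments identify the warps. He closed by proposing a multidimensional version, naming the number of cross-product moments as the likely obstacle. Since feature functions can be designed freely, one might hope to avoid that obstacle. For curves there is good reason for optimism, because Chakraborty and Panaretos (2021) register curves of a common shape nonparametrically using only the feature $|g'|$.

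Moments have also long been used to normalize images, and particular choices are known to degenerate on symmetric patterns [Abu-Mostafa and Psaltis (1985) and Flusser and Suk (2006)]. The closest general result we know is that of Dym, Lawrence and Siegel (2024). They show by topological arguments that point clouds generally have no continuous canonical form under rotations or permutations. That result concerns exact canonical forms, chosen within the orbit of the group and without shared information. In another direction, DeVore, Howard and Micchelli (1989) used the Borsuk–Ulam theorem to bound the error of recovering a function from $K$ continuous parameters. Their argument produces different functions with the same parameters. This does not settle our question, since each fit also sees its own data. Indeed, the same coincidences occur for curves, which can nevertheless be aligned.

Our goal is to find the best accuracy that $K$ moments can deliver. We allow all continuous moments, supplied without error, and all ways of fitting each warp from these moments and from its own surface's data. For Hölder surfaces in dimension $d\ge2$, under any warping family containing the identity and a rotation of prime order, the answer is of order $(K+1)^{-\beta/d}$. This is also the accuracy with which $K$ moments describe the whole surface. In the worst case, therefore, the moments must be numerous enough to serve as a target function.

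Moments are defined in Section 2 and the model is set out in Section 3. Section 4 states the results, and Section 5 describes the surfaces behind the lower bound. Section 6 discusses the scope of the conclusions. Proofs are in the Appendix.

**2. The moments of a surface.** Fix $\beta>0$, let $\ell=\lceil\beta\rceil-1$ and define

$$\|g\|_{C^\beta}=\max_{|\alpha|\le\ell}\|\partial^\alpha g\|_\infty+\max_{|\alpha|=\ell}\sup_{s\ne t}\frac{|\partial^\alpha g(s)-\partial^\alpha g(t)|}{|s-t|^{\beta-\ell}}.$$

Let $\mathcal G$ consist of the functions $g\ge0$ on $\mathbb R^d$ that vanish outside the unit ball and satisfy $\|g\|_{C^\beta}\le L$ and $\int g\ge1$. The last condition excludes faint signals. Throughout, $L$ is large enough that $\mathcal G$ contains a radial $C^\infty$ function $g_*$ with $\|g_*\|_{C^\beta}\le L/2$ that equals its maximum, $H_*$, on $\{|t|\le1/2\}$.

Following James (2007), a feature function $I_g$ is a probability density constructed from $g$. Its moments are the coordinates of $\mu_g=\int tI_g(t)\,dt$ and the cross products $\int(t-\mu_g)^\alpha I_g(t)\,dt$. We collect all the selected moments, from all the selected features, in a vector $S(g)\in\mathbb R^K$, and make one assumption.

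(A-1) For every finite-dimensional space $E$ of $C^\infty$ functions, $S$ is continuous on $\mathcal G\cap E$.

This corresponds to James's assumption that the moments are continuous in the basis coefficients. It holds, for example, when $I_g$ is proportional to a positive power of $g$ or to the norm of its derivative of a given order. We use nothing else about moments, so from now on $S$ is any map satisfying (A-1). It need not be equivariant.

**3. The alignment model.** A warp is a homeomorphism of $\mathbb R^d$. Let $\mathcal W$ be a known family of warps. We observe

$$Y_{ij}=g_i(t_j)+\varepsilon_{ij},\qquad i=1,2,\quad j=1,\ldots,n,\tag{1}$$

where $g_1,g_2\in\mathcal G$ and $g_2=g_1\circ w$ for some $w\in\mathcal W$. The design points are arbitrary and the errors are independent $N(0,\sigma^2)$ with $\sigma>0$.

A *rule with $K$ moments* consists of a map $S$ satisfying (A-1) and fitted warps

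$$\hat W_i=A_i(\mathbf Y_i,S(g_1),S(g_2)),\qquad i=1,2,\tag{2}$$

where $A_i$ is measurable in $\mathbf Y_i=(Y_{i1},\ldots,Y_{in})$. Both $S$ and $A_i$ may depend on $n$. James's criterion without its shrinkage term has this form when the reference moments are treated as exact, as they are in his consistency proof. Notice that $K$ counts only the numbers that are shared. Each fit may estimate any number of further features from its own data.

The alignment error is

$$\Delta=\|g_1\circ\hat W_1^{-1}-g_2\circ\hat W_2^{-1}\|.$$

An integrated error can be made small by compressing the regions where the surfaces disagree, so it is meaningful only if distortion is limited. We therefore consider two settings.

- In the *uniform setting*, every warp is admissible and $\|\cdot\|$ is the supremum norm.
- In the *bounded setting*, a warp is admissible if it and its inverse are $\Lambda$-Lipschitz, for a fixed $\Lambda\ge1$, and $\|\cdot\|$ is the $L^p(\mathbb R^d)$ norm for some $1\le p\le\infty$.

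The members of $\mathcal W$ and the fitted warps must be admissible. We write $r(n,K)$ for the infimum of those $r>0$ for which some rule with $K$ moments has $P(\Delta>r)\le1/10$ for every pair in (1).

**4. Surface alignment.** Fix a prime $q$, and let $\rho$ be the rotation through $2\pi/q$ in the first two coordinates. The letters $c$ and $C$, with or without subscripts, denote positive constants depending only on $\beta,d,L,q$ and $\Lambda$.

4.1. *The minimax error.* Our main result determines $r(n,K)$ up to constants.

THEOREM 1. *Suppose that $d\ge2$ and that $\mathcal W$ contains the identity and $\rho$. Then, in either setting, for all $K\ge0$, all $n$, all designs and all $\sigma>0$,*

$$c(K+1)^{-\beta/d}\le r(n,K)\le C(K+1)^{-\beta/d}.$$

*The upper bound is attained by a rule that uses only $\int g$ and the cross-product moments of $I_g\propto g$.*

Thus an accuracy of $\epsilon$ requires of order $\epsilon^{-d/\beta}$ moments. No design of feature functions improves on the simplest one by more than a constant factor, and neither does any amount of data. Since $q$ may be large, the possible misalignment can be an arbitrarily small fixed rotation. The lower bound also applies to samples of more than two surfaces, as one sees by taking the others equal to $g_1$.

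4.2. *Alignment without noise.* The lower bound rests on a deterministic statement.

THEOREM 2. *Suppose that $d\ge2$ and that $S:\mathcal G\to\mathbb R^K$ satisfies* (A-1). *In either setting, assign to each $g\in\mathcal G$ an admissible warp $V_g$, in any manner. Then for every $\delta>0$ there are $g,g'\in\mathcal G$ such that $S(g)=S(g')$, either $g'=g\circ\rho$ or $\|g-g'\|_\infty\le\delta$, and*

$$\|g\circ V_g^{-1}-g'\circ V_{g'}^{-1}\|>c_0(K+1)^{-\beta/d}.$$

This also bears on estimated moments. Suppose a procedure forms smoothed surfaces $\hat g_i$ and then fits $A(\hat g_i,S(\hat g_1),S(\hat g_2))$. Taking $V_g=A(g,S(g),S(g))$ shows that no positive bound on the smoothing error, however small, guarantees a better rate.

4.3. *Comparison with curves.* The restriction to $d\ge2$ is essential.

PROPOSITION 1. *Suppose that $d=1$, that $\mathcal W$ consists of all increasing warps, that $\sigma$ is fixed and that the design is equally spaced on $[-1,1]$. Then $r(n,0)\to0$ in the uniform setting.*

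We include this for comparison. The idea of giving each curve an intrinsic parameter that is stable under uniform perturbations goes back to Morse (1936). Our short proof uses the truncated variation of Łochowski (2008).

**5. A family of hard surfaces.** Choose an open ball $D\subset\{|t|\le1/2\}$ whose rotations $D,\rho D,\ldots,\rho^{q-1}D$ are disjoint. Let $\psi\ge0$ be a $C^\infty$ "hill" that vanishes outside $D$, is radially nonincreasing about the center of $D$, and equals its maximum $H>0$ on a closed cube $Q$. Take $H$ so small that $\sum_{j<q}\|\psi\circ\rho^{-j}\|_{C^\beta}\le L/4$.

For an integer $J\ge1$, put $M=2^{dJ}$ and $m=M/4$. Let $\Sigma$ be the unit sphere of $\mathbb C^m$ and let $\omega=e^{2\pi\mathrm i/q}$. Given "patterns" $h_x$ supported in $Q$, define

$$g_x=g_*+\sum_{j=0}^{q-1}(\psi+h_{\omega^jx})\circ\rho^{-j},\qquad x\in\Sigma.\tag{3}$$

This surface has $q$ hills, each with a pattern on its summit, and $g_x\circ\rho=g_{\omega x}$. The patterns can be chosen so that no warp makes one hill of $g_x$ look like another.

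LEMMA 1. *Let $d\ge2$. In either setting there is a continuous family $(h_x)_{x\in\Sigma}$ of nonnegative $C^\infty$ functions, supported in $Q$ and lying in a space of dimension at most $M+1$, such that $g_x\in\mathcal G$ and*

$$\|g_x-g_{\omega^jx}\circ v\|>c_1M^{-\beta/d}\tag{4}$$

*for all $x\in\Sigma$, all $1\le j<q$ and all warps $v$ with $v(Q)\subset D$. In the bounded setting, $v$ and $v^{-1}$ are required to be $\Lambda^2$-Lipschitz.*

Now let $x$ vary over a rotation invariant set on which the moments are constant. An accurate rule must send the hill carrying $h_x$ to nearly the same region for nearby values of $x$. It must send the hill carrying $h_{\omega x}$ to a different region. Since these regions lie in $\mathbb R^d$, this limits the topological complexity of the set. But if $m$ exceeds a constant multiple of $K+1$, then some such set exceeds the limit. The Appendix makes this precise.

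**6. Discussion.** For Hölder surfaces, the growth in the number of cross-product moments anticipated by James (2007) cannot be avoided by any rule of the form (2). A finite basis does not remove the difficulty, since the surfaces (3) used against $K$ moments lie in a space of dimension $O(K+1)$. The difficulty does disappear if whole surfaces are shared. Smoothing both surfaces on a regular grid and choosing the warp that nearly minimizes their uniform distance is uniformly consistent, by the triangle inequality. This gives a reason to retain James's shrinkage toward a common shape in higher dimensions.

Three limitations should be kept in mind. First, the bounds concern the worst case. The unfavorable surface is nearly symmetric and may depend on the rule and on $n$, so a few moments may serve well for a particular asymmetric population. There is no conflict with James's theorem, which is pointwise and assumes identifiability. Second, (A-1) cannot be dropped, since one discontinuous functional can encode all of $g$. Third, the two fits in (2) have no common source of randomness. Theorem 1 does not cover features drawn at random, or rules that exploit the noise in estimated moments. For such rules Theorem 2 applies to each fixed draw and to worst-case smoothing errors, but does not bound the probability of failure.

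## APPENDIX

In the bounded setting all the functions being compared are supported on sets of bounded volume. Hence $\|\cdot\|_1\le C\|\cdot\|_p$ and $\|\cdot\|_p\le C\|\cdot\|_\infty$ for these functions. We therefore prove lower bounds for $p=1$ and upper bounds for $p=\infty$.

**A.1. Proof of Theorem 1.**

A.1.1. *The upper bound.* For $K=0$, use identity warps. Otherwise let $k$ be the largest integer with $\binom{k+d}{d}\le K$, so that $k+1\ge c(K+1)^{1/d}$. Let $S(g)$ list $\int t^\alpha g(t)\,dt$ for $|\alpha|\le k$, padded with zeros. This is equivalent to listing $\int g$ and the moments of $I_g\propto g$ up to order $k$. We claim that, for $g,\tilde g\in\mathcal G$,

$$S(g)=S(\tilde g)\quad\Longrightarrow\quad\|g-\tilde g\|_\infty\le C(k+1)^{-\beta}.\tag{5}$$

To prove this classical type of estimate, put

$$F(u)=(g-\tilde g)(2\cos u_1,\ldots,2\cos u_d)\prod_i|\sin u_i|.$$

On the support of $F$ we have $|\sin u_i|\ge\sqrt3/2$. Hence $\|F\|_{C^\beta}\le C$ and $\|g-\tilde g\|_\infty\le C\|F\|_\infty$. The function $F$ is periodic and even in each variable, and $\cos\nu_iu_i$ is a polynomial of degree $|\nu_i|$ in $\cos u_i$. A change of variables therefore shows that the Fourier coefficients of $F$ vanish for $|\nu|_1\le k$.

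Let $\chi$ be a Schwartz function whose Fourier transform is 1 near the origin and 0 for $|\zeta|_1\ge1$. Put $\chi_k(u)=(k+1)^d\chi((k+1)u)$. Then $F*\chi_k=0$. Since $\chi$ has integral 1 and all its higher moments vanish, Taylor's formula gives $\|F-F*\chi_k\|_\infty\le C(k+1)^{-\beta}$. This proves (5).

Given $S(g_1)$ and $S(g_2)$, select any pair $(\tilde g,\tilde g\circ\tilde w)$ in the model with these moments. Set $\hat W_1$ equal to the identity and $\hat W_2=\tilde w$. By (5),

$$\|g_1-g_2\circ\tilde w^{-1}\|_\infty\le\|g_1-\tilde g\|_\infty+\|\tilde g\circ\tilde w-g_2\|_\infty\le C(K+1)^{-\beta/d}.$$

A.1.2. *The lower bound.* We deduce this from Theorem 2. Suppose a rule has $P(\Delta>r)\le1/10$ throughout the model. Let $P_g$ be the law of the data for one surface $g$, and write

$$\hat Z_i(g,y)=g\circ A_i(y,S(g),S(g))^{-1}.$$

Apply Fubini's theorem to the pair $(g,g)$. There is a data vector $y_g$ such that $Z_g=\hat Z_1(g,y_g)$ satisfies the first of the inequalities

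$$P_g\{\|\hat Z_2(g,\mathbf Y)-Z_g\|>r\}\le\tfrac1{10},\qquad P_g\{\|\hat Z_1(g,\mathbf Y)-Z_g\|>2r\}\le\tfrac2{10}.\tag{6}$$

The second follows from the first and the accuracy of the rule at $(g,g)$. By construction, $Z_g=g\circ V_g^{-1}$ for an admissible warp $V_g$.

Suppose that $S(g)=S(g')$ and $g'=g\circ\rho$. Apply the accuracy of the rule at $(g,g')$, the second inequality in (6) to $g$ and the first to $g'$. The three exceptional events have total probability at most $4/10$, so $\|Z_g-Z_{g'}\|\le4r$.

Next choose $\delta>0$ so small that $\|g-g'\|_\infty\le\delta$ has two consequences. The total variation distance between $P_g$ and $P_{g'}$ is at most $1/2$, and $\|(g-g')\circ W^{-1}\|\le r$ for all admissible $W$. For such $g$ and $g'$, (6) gives a single vector $y$ with

$$\|\hat Z_2(g,y)-Z_g\|\le r,\qquad\|\hat Z_2(g',y)-Z_{g'}\|\le r.$$

If $S(g)=S(g')$, the same warp is used in both expressions, so $\|Z_g-Z_{g'}\|\le3r$. Theorem 2 now gives $4r>c_0(K+1)^{-\beta/d}$. ∎

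**A.2. Proof of Theorem 2.**

A.2.1. *Topological facts.* Suppose the cyclic group $\mathbb Z_q=\{\omega^j\}$ acts freely on a metrizable space $X$. Let $e\in H^2(X/\mathbb Z_q;\mathbb Z)$ be the first Chern class of the line bundle $(X\times\mathbb C)/\mathbb Z_q$. Define $\operatorname{ind}X$ as the least $k\ge0$ with $e^k=0$. This is a standard cohomological index, of the kind used by Fadell and Rabinowitz (1978). We need five properties; see Hatcher (2002, Chapter 3) for the underlying cohomology.

1. If there is a continuous equivariant map $X\to X'$, then $\operatorname{ind}X\le\operatorname{ind}X'$. This is naturality of $e$.
2. The index of a finite union of invariant open sets is at most the sum of their indices, by the relative cup product. If the sets are disjoint, it is their maximum.
3. $\operatorname{ind}\Sigma=m$, by the cohomology ring of the lens space $\Sigma/\mathbb Z_q$.
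4. Let $\Omega_k$ be the set of $q$-tuples of points in $\mathbb R^k$ that are not all equal. Cyclic shifts act freely on it because $q$ is prime. The quotient is empty or a manifold of dimension $kq$, so $\operatorname{ind}\Omega_k\le kq$.
5. Suppose $X$ is a finite simplicial complex with a free simplicial action. If its $2k$-skeleton has index at most $k$, then so does $X$. This holds because restriction to the $2k$-skeleton of the quotient is injective on $H^{2k}$.

A.2.2. *Following one hill.* Take the least $J$ for which

$$m>(K+1)(d+1)q,\tag{7}$$

so that $M\le C(K+1)$. Use the surfaces of Lemma 1, and write $s(x)=S(g_x)$, $V_x=V_{g_x}$ and $Z_x=g_x\circ V_x^{-1}$. By (A-1), $s$ is continuous.

Put $r=c_2M^{-\beta/d}$, where $c_2$ will be chosen small. Choose $0<\theta<|1-\omega|/2$ so that $|x-y|<2\theta$ implies $\|g_x-g_y\|_\infty\le\min(\delta,r)$. It suffices to derive a contradiction from the assumption that

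$$\|Z_x-Z_y\|\le r\quad\text{if }s(x)=s(y)\text{ and either }y=\omega x\text{ or }|x-y|<2\theta.\tag{8}$$

Let $T=4dq+2$ and $u=H/(T+1)$. For $1\le l\le T$, the sets $D_l=\{\psi>H-lu\}$ are nested open balls with $Q\subset D_l\subset D$. For every $x$,

$$\{g_x>H_*+H-lu\}=\bigcup_{j<q}\rho^jD_l,\tag{9}$$

and the union is disjoint. Put $B_x^l=V_x(D_l)$, which is homeomorphic to an open ball.

LEMMA A.1. *Assume* (8) *with $c_2$ sufficiently small. Let $s(x)=s(y)$ and $1\le l<T$. If $|x-y|<2\theta$, then $B_x^l\subset B_y^{l+1}$. If $y=\omega x$, then $B_x^l\cap B_y^l=\emptyset$.*

*Proof.* In both cases $\|Z_x-Z_y\|_\infty\le u$ if $c_2$ is small. In the uniform setting this is immediate. In the bounded setting it holds because the $Z_x$ have a common modulus of continuity, depending only on $\beta,d,L$ and $\Lambda$.

Let $v=V_y^{-1}\circ V_x$. Then $\|g_x-g_y\circ v\|_\infty\le u$ and $\|g_x-g_y\circ v\|\le Cr$. By (9) and connectedness, $v(D_l)\subset\rho^jD_{l+1}$ for some $0\le j<q$.

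Suppose $|x-y|<2\theta$. The warp $v'=\rho^{-j}\circ v$ maps $Q$ into $D$, and

$$\|g_x-g_{\omega^jx}\circ v'\|=\|g_x-g_x\circ v\|\le\|g_x-g_y\circ v\|+\|(g_y-g_x)\circ v\|\le Cr.$$

For small $c_2$, (4) forces $j=0$. This is the first claim.

Suppose $y=\omega x$. Then $j=0$ would contradict (4). Hence $v(D_l)$ is disjoint from $D_l$, which is the second claim. ∎

A.2.3. *Sets on which the moments are constant.* The next proof uses the method of extension over skeleta familiar from selection theorems [Michael (1956)].

LEMMA A.2. *Under the assumptions of Lemma* A.1, *every compact invariant set $F\subset\Sigma$ on which $s$ is constant has an invariant open neighborhood of index at most $dq$.*

*Proof.* Cover $F$ by open balls of $\Sigma$ of radius $\theta$, centered at a finite invariant subset of $F$. Let $U$ be their union. Let $\mathcal N$ be their nerve, whose simplices are the sets of centers whose balls have a common point. Vertices of a simplex are less than $2\theta$ apart. Thus no simplex contains both $x$ and $\omega x$, and the action on $\mathcal N$ is free. Weights proportional to $(\theta-|z-x|)_+$ define an equivariant map $U\to\mathcal N$. By facts 1 and 5, it suffices to show that the $2dq$-skeleton of $\mathcal N$ has index at most $dq$.

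We construct a continuous map $f$ from this skeleton to $\mathbb R^d$ such that

$$f(\tau)\subset B_x^{2i+1}\quad\text{for every }i\text{-simplex }\tau\text{ and each of its vertices }x.\tag{10}$$

At a vertex $x$, choose any point of $B_x^1$. Suppose $f$ has been defined in dimensions below $i$, and let $\tau$ be an $i$-simplex with a vertex $x_0$. By (10) and Lemma A.1, $f$ maps the boundary of $\tau$ into $B_{x_0}^{2i}$. This set is contractible, so $f$ extends over $\tau$ with values in it. Lemma A.1 then gives (10) for $\tau$. The largest superscript used is $4dq+1=T-1$.

If $z$ lies in a simplex of the skeleton with vertex $x$, then $f(z)\in B_x^{T-1}$ and $f(\omega z)\in B_{\omega x}^{T-1}$. These sets are disjoint by Lemma A.1. Therefore

$$z\mapsto(f(z),f(\omega z),\ldots,f(\omega^{q-1}z))$$

is an equivariant map into $\Omega_d$. Facts 1 and 4 complete the proof. ∎

A.2.4. *Proof of the theorem.* The last step adapts a lemma of Yang (1955) on the index of fibers; see also Karasev (2012, Lemma 2.4). Let

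$$X=\{x\in\Sigma:s(x)=s(\omega x)=\cdots=s(\omega^{q-1}x)\}.$$

The map $x\mapsto(s(\omega^jx))_{j<q}$ sends the open set $\Sigma\setminus X$ equivariantly into $\Omega_K$. Hence $\operatorname{ind}(\Sigma\setminus X)\le Kq$.

For each $a\in s(X)$, Lemma A.2 gives an invariant open set $U_a$ of index at most $dq$ containing $X\cap s^{-1}(a)$. The set $N_a=\mathbb R^K\setminus s(X\setminus U_a)$ is an open neighborhood of $a$.

The compact set $s(X)$ can be covered by finitely many open sets $E$, each contained in some $N_{a(E)}$, which fall into $K+1$ families of pairwise disjoint sets. To obtain them, triangulate $\mathbb R^K$ finely and take the open vertex stars of the barycentric subdivision that meet $s(X)$. Group these by the dimension of the simplex whose barycenter is the vertex.

Put $\bar s(x)=q^{-1}\sum_js(\omega^jx)$. The invariant open sets $\bar s^{-1}(E)\cap U_{a(E)}$ cover $X$. Each has index at most $dq$, and those from one family are disjoint. Facts 2 and 3 give

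$$m=\operatorname{ind}\Sigma\le Kq+(K+1)dq,$$

which contradicts (7). ∎

**A.3. Proof of Proposition 1.** For $\lambda>0$ and $f\in\mathcal G$, let

$$\Phi_f(t)=\sup\sum_i\{|f(b_i)-f(a_i)|-\lambda\},$$

where the supremum is over finite, possibly empty, collections of nonoverlapping intervals $[a_i,b_i]\subset(-\infty,t]$. This is nondecreasing in $t$, and $\Phi_{f\circ w}=\Phi_f\circ w$ for increasing $w$. Appending one interval shows that

$$|f(t)-f(t')|\le|\Phi_f(t)-\Phi_f(t')|+\lambda.\tag{11}$$

If the oscillation of $f$ on an interval is at most $\lambda$, then $\Phi_f$ increases there by at most that oscillation. Hence $\Phi_f$ is continuous.

Only intervals on which $f$ changes by more than $\lambda$ contribute to the supremum. By equicontinuity and bounded support, there are at most $N_\lambda<\infty$ of these, uniformly over $\mathcal G$. Thus $\|\Phi_f-\Phi_g\|_\infty\le2N_\lambda\|f-g\|_\infty$.

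Local averaging, followed by selection of the nearest member of a fine finite net of $\mathcal G$, gives estimates $\hat g_i\in\mathcal G$ with $P(\|\hat g_i-g_i\|_\infty>\delta_n)\le1/20$, where $\delta_n\to0$. Define the increasing warps $\hat W_i(t)=\Phi_{\hat g_i}(t)+\lambda t$. Suppose both estimates are within $\delta_n$, and put $e=2N_\lambda\delta_n$.

Let $\hat W_1(t)=\hat W_2(t')$ with $t\le t'$; the other order is symmetric. Then

$$\Phi_{\hat g_1}(t)-\Phi_{\hat g_2}(t')=\lambda(t'-t)\ge0.$$

This difference is at most $2\lambda$ if both times are in $[-1,1]$, and is zero if $t<-1$. If $t'>1$ it is at most $2e$, because $\Phi_{g_1}(\infty)=\Phi_{g_2}(\infty)$. In all cases $|\Phi_{g_1}(t)-\Phi_{g_1}(w(t'))|\le2\lambda+4e$. By (11), $\Delta\le3\lambda+8N_\lambda\delta_n$. Now let $\lambda\to0$ slowly enough that $N_\lambda\delta_n\to0$. ∎

**A.4. Proof of Lemma 1.** Each pattern will have $M$ bumps of variable height. A warp that nearly matches two patterns induces a correspondence between their bumps, and we arrange that only exponentially many correspondences are possible. The following lemma then supplies the heights.

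LEMMA A.3. *For every $\Gamma\ge1$ there is $\kappa\in(0,1/2)$, depending only on $\Gamma$ and $q$, with the following property. Let $\Pi$ be a set of at most $\Gamma^M$ maps from $\{1,\ldots,M\}$ to itself. Then there is a continuous map $a:\Sigma\to[1,4]^M$ such that, for all $x\in\Sigma$, $1\le j<q$ and $\pi\in\Pi$,*

$$|a_i(x)-a_{\pi(i)}(\omega^jx)|>\kappa\quad\text{for more than }M/8\text{ indices }i.$$

A.4.1. *Proof of Lemma* A.3. Choose $\kappa$ so that $2\Gamma(6q\kappa)^{1/16}<1$. Let $\xi_1,\ldots,\xi_M$ be independent and uniform on $[2,3]$. Call $i$ a *false match* for $\pi$ if $\pi(i)\ne i$ and $|\xi_i-\xi_{\pi(i)}|\le3q\kappa$.

Fix $\pi$ and a set $I$ of at least $M/8$ indices not fixed by $\pi$. The graph formed by the edges $\{i,\pi(i)\}$, $i\in I$, has at least $|I|$ vertices, none of them isolated. It therefore contains a forest with at least $M/16$ edges. Revealing the $\xi_i$ outward from the roots shows that all of $I$ are false matches with probability at most $(6q\kappa)^{M/16}$. There are at most $(2\Gamma)^M$ choices of $\pi$ and $I$. Hence we can fix $\xi$ so that every $\pi\in\Pi$ has fewer than $M/8$ false matches.

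For $x\in\Sigma$, the polynomial $P_x(\zeta)=\sum_{i=1}^mx_i\zeta^{i-1}$ has at most $m-1$ zeros. By compactness, the $m$th smallest of $|P_x(1)|,\ldots,|P_x(M/2)|$ is at least some $\lambda>0$ for all $x$. Define

$$z_l(x)=\frac{P_x(l)}{\max(\lambda,|P_x(l)|)},\qquad l=1,\ldots,M/2.$$

Then $z_l(\omega x)=\omega z_l(x)$, and more than $M/4$ of these numbers have modulus 1. Let $b(x)\in[-1,1]^M$ list their real and imaginary parts. Since $|1-\omega^j|\ge4/q$, we have $|b_i(x)-b_i(\omega^jx)|>1/q$ for more than $M/4$ indices $i$.

Set $a_i(x)=\xi_i+q\kappa b_i(x)$. Each of these indices satisfies the required inequality if $\pi(i)=i$, and also if $|\xi_i-\xi_{\pi(i)}|>3q\kappa$. Only the false matches remain, and they number fewer than $M/8$. ∎

In the constructions below, a *bump* for an open cube $O$ and a concentric closed core is a $C^\infty$ function with values in $[0,1]$, supported in $O$ and equal to 1 on the core. We take it to be a product of symmetric unimodal functions of the coordinates, so that its upper level sets are connected. If the margin between core and boundary is $\gamma\le1$, we choose its derivatives of order $k$ to be $O(\gamma^{-k})$. A sum of such bumps, with disjoint cubes and coefficients in $[1,4]$, then has $C^\beta$ norm at most $C\gamma^{-\beta}$. We put $\eta=c_3M^{-\beta/d}=c_32^{-J\beta}$, and write $y=\omega^jx$ for a given $1\le j<q$.

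A.4.2. *The uniform setting.* Build a tree of cubes of depth $J$, starting with the core $Q$ at depth 0. Divide each core at depth $k-1$ into $2^d$ equal cubes, whose interiors $O_\nu$ are its children. Give each child a core $Q_\nu$ by shrinking its side by the factor $1-2^{-(J-k)/2}/8$. The product of these factors exceeds $1/2$. The margins at depth $k$ therefore satisfy

$$\gamma_k\ge c2^{-J}2^{(J-k)/2},\qquad\text{so that}\qquad\sum_{k=1}^J\gamma_k^{-\beta}\le C2^{J\beta}.$$

Let $\phi_\nu$ be the corresponding bumps, and number the leaves $1,\ldots,M$.

Let $\Pi$ consist of the restrictions to the leaves of all maps from the tree to itself that preserve depth and parenthood. There are at most $2M$ nodes, each with $2^d$ possible images once its parent's image is known. Hence $|\Pi|\le(4^d)^M$. With $a$ from Lemma A.3, define

$$h_x=\eta\sum_{1\le\operatorname{depth}(\nu)<J}\phi_\nu+\eta\sum_{i=1}^Ma_i(x)\phi_i.$$

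For small $c_3$, all the $g_x$ belong to $\mathcal G$.

Suppose that $v(Q)\subset D$ and $\|g_x-g_y\circ v\|_\infty\le\kappa\eta$. On a core of depth $k$ we have $h_x\ge k\eta$. Outside the open cubes of depth $k$ we have $h_y\le(k-1)\eta$. Thus, for $\nu$ of depth $k\ge1$, the connected set $v(Q_\nu)$ lies in a single cube $O_{\pi(\nu)}$ of depth $k$. Nesting shows that $\pi$ preserves parenthood, so its restriction to the leaves is in $\Pi$.

Put $H'=H_*+H+(J-1)\eta$. On a leaf $O_i$ we have $g_x=H'+\eta a_i(x)\phi_i$. Hence, for $t\in Q_i$,

$$a_{\pi(i)}(y)\ge a_{\pi(i)}(y)\phi_{\pi(i)}(v(t))\ge a_i(x)-\kappa>1/2.$$

The connected set $E=\{a_{\pi(i)}(y)\phi_{\pi(i)}>1/2\}$ therefore contains both $v(Q_i)$ and $Q_{\pi(i)}$. On $v^{-1}(E)$ we have $g_x>H'$, which happens only within the leaves and their rotations. These are disjoint open sets, so $v^{-1}(E)\subset O_i$. Evaluating at a point of $v^{-1}(Q_{\pi(i)})$ gives $a_{\pi(i)}(y)\le a_i(x)+\kappa$.

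We have shown that $|a_i(x)-a_{\pi(i)}(y)|\le\kappa$ for every $i$, contrary to Lemma A.3. This proves (4) in the uniform setting.

A.4.3. *The bounded setting.* Divide $Q$ into $M$ equal cells. Give each a core occupying the fraction $1-1/(32\Lambda^{2d})$ of its volume, and let $\phi_i$ be the corresponding bumps.

Let $\Pi$ consist of the maps that send cells sharing a face to cells whose centers are at most $3\Lambda^2\sqrt d$ side lengths apart. Specifying such a map along a spanning tree of the grid shows that $|\Pi|\le MC^{M-1}\le(2C)^M$. With $a$ from Lemma A.3, set $h_x=\eta\sum_ia_i(x)\phi_i$. Again $g_x\in\mathcal G$ for small $c_3$.

Suppose that $v$ and $v^{-1}$ are $\Lambda^2$-Lipschitz, that $v(Q)\subset D$ and that $\|g_x-g_y\circ v\|_1\le\kappa\eta|Q|/16$. Let $R$ be the part of $Q$ outside the cores. Call $t\in Q$ *good* if

$$t\notin R,\qquad v(t)\notin R,\qquad|g_x(t)-g_y(v(t))|\le\kappa\eta.$$

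The points that are not good have volume at most $(1+\Lambda^{2d})|R|+|Q|/16\le|Q|/8$. So at most $M/8$ cells have no good point.

Choose a point $u_i$ in each cell, good if possible. Let $\pi(i)$ be a cell containing the point of $Q$ nearest to $v(u_i)$. Projection onto $Q$ is 1-Lipschitz, so $\pi\in\Pi$.

If $u_i$ is good, then $g_y(v(u_i))>H_*+H$. Since $v(u_i)\in D$, it follows that $v(u_i)$ lies in $Q$, and hence in the core of cell $\pi(i)$. Therefore $|a_i(x)-a_{\pi(i)}(y)|\le\kappa$. This holds for all but at most $M/8$ indices, contrary to Lemma A.3. This proves (4) in the bounded setting. ∎

# REFERENCES

Abu-Mostafa, Y. S. and Psaltis, D. (1985). Image normalization by complex moments. *IEEE Trans. Pattern Anal. Mach. Intell.* **7** 46–55.

Chakraborty, A. and Panaretos, V. M. (2021). Functional registration and local variations: Identifiability, rank, and tuning. *Bernoulli* **27** 1103–1130.

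DeVore, R. A., Howard, R. and Micchelli, C. (1989). Optimal nonlinear approximation. *Manuscripta Math.* **63** 469–478.

Dym, N., Lawrence, H. and Siegel, J. W. (2024). Equivariant frames and the impossibility of continuous canonicalization. In *Proc. 41st International Conference on Machine Learning*. arXiv:2402.16077.

Fadell, E. R. and Rabinowitz, P. H. (1978). Generalized cohomological index theories for Lie group actions with an application to bifurcation questions for Hamiltonian systems. *Invent. Math.* **45** 139–174.

Flusser, J. and Suk, T. (2006). Rotation moment invariants for recognition of symmetric objects. *IEEE Trans. Image Process.* **15** 3784–3790.

Hatcher, A. (2002). *Algebraic Topology*. Cambridge Univ. Press.

James, G. M. (2007). Curve alignment by moments. *Ann. Appl. Statist.* **1** 480–501.

Karasev, R. N. (2012). A topological central point theorem. *Topology Appl.* **159** 864–868.

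Kneip, A. and Gasser, T. (1992). Statistical tools to analyze data representing a sample of curves. *Ann. Statist.* **20** 1266–1305.

Łochowski, R. (2008). On truncated variation of Brownian motion with drift. *Bull. Pol. Acad. Sci. Math.* **56** 267–281.

Michael, E. (1956). Continuous selections. II. *Ann. of Math.* **64** 562–580.

Morse, M. (1936). A special parametrization of curves. *Bull. Amer. Math. Soc.* **42** 915–922.

Ramsay, J. O. and Li, X. (1998). Curve registration. *J. Roy. Statist. Soc. Ser. B* **60** 351–363.

Yang, C.-T. (1955). On theorems of Borsuk–Ulam, Kakutani–Yamabe–Yujobô and Dyson. II. *Ann. of Math.* **62** 271–283.
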